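# Every Learner Is an Explorer: Reward-Free Reinforcement Learning from Pure-Noise Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that replacing every reward by a fair coin flip turns any sufficiently reliable reinforcement learning (RL) algorithm into a reward-free explorer. If the learner's failure probability is exponentially small in the statistical dimension of a Bellman-closed value class, one run collects enough data to plan for every task. No ergodicity is needed, and the state space is arbitrary. The same reduction yields the optimal rate $S^2A/\epsilon^2$ in tabular MDPs and $d^2/\epsilon^2$ in linear MDPs, up to horizon and logarithmic factors. We prove matching lower bounds on the confidence it requires. The upper bounds follow from one inequality, which shows that the data of every reliable learner satisfy a coverage condition.

## 1 Introduction

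A reward-poisoning adversary that knows neither the learner nor the environment must learn the environment through the learner. Rakhsha, Zhang, Zhu and Singla (2021) proposed to do this by replacing rewards with coin flips. They proved that it works in tabular MDPs in which *every policy visits every state*. That assumption largely removes the need to navigate, which is the main difficulty of exploration.

Behind their proposal lies a basic question: does exploring for all tasks require different algorithms from learning one task? Jin et al. (2020) found that R-max explores inefficiently when run without rewards, and they expected the same of other PAC algorithms. Zhang, Ma and Singla (2020) converted one algorithm into an explorer and asked about others. Reward-free exploration costs a factor $S$ more than ordinary learning in tabular MDPs, yet costs no extra factor of $d$ in linear MDPs (Wagenmaker et al., 2022).

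We give a common explanation: **under Bellman closure, reward-free exploration reduces to ordinary learning at high confidence.** There are three contributions.

1. **Learning implies coverage.** In any environment, the data of any reliable learner satisfy a uniform coverage inequality, in which each policy is weighted by its suboptimality (Theorem 4.1).
2. **Every learner is an explorer.** Under coin flips all policies are optimal, so all are covered. Plain fitted Q-iteration (FQI) then solves every task. The reduction does not inspect the learner, add bonuses or collect further episodes (Theorems 4.2 and 4.3).
3. **The confidence requirement is sharp.** In tabular MDPs we determine the accuracy obtainable from coin flips in all parameters, up to logarithms. In two-step linear MDPs we determine the required confidence up to a constant in the exponent (Theorems 4.4 and 4.5).

The rates $S^2A/\epsilon^2$ and $d^2/\epsilon^2$ were known for purpose-built explorers. What is new is that any learner with the standard single-task guarantee attains them. Our dependence on the horizon is worse than that of the best purpose-built explorers.

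## 2 Related Work

**Black-box reward poisoning.** The coin-flip reward is due to Rakhsha et al. (2021). So is the idea of analyzing it through a raised and a lowered alternative, which they adapt from Mannor and Tsitsiklis (2004). Their bound on the number of learners carries a factor $\mu_{\min}^{-2}\ge S^2$, where $\mu_{\min}$ is the least visitation probability over all states and policies. Later work, including Rangi et al. (2022) and Aguilar Escamilla et al. (2026), studies the feasibility and cost of forcing a target policy.

**Reward-free exploration.** Sharp tabular rates appear in Jin et al. (2020), Ménard et al. (2021), Li et al. (2023), and Ridel and Cohen (2026). Function approximation is treated by Wagenmaker et al. (2022), Xie et al. (2022), and Amortila et al. (2024), among others. These methods design their own bonuses or feed designed rewards to a subroutine. Our signal is the same for every learner and every environment.

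**Coverage and offline RL.** Analyses of FQI assume coverage (Munos and Szepesvári, 2008). Xie et al. (2022) show that, under Bellman completeness, the existence of a covering distribution makes online learning possible. We derive coverage from learnability. Gap-weighted coverage appears for linear models in Fiez et al. (2019) and Wagenmaker and Pacchiano (2022).

**The value of adaptivity.** Running an adaptive method on null observations to obtain a non-adaptive one is classical in numerical analysis (Bakhvalov, 1971). Running a learner on a reference model also underlies the lower bounds of Foster, Golowich and Han (2023). Maiti, Xu and Jamieson (2026) compare adaptive and fixed designs in linear bandits, where a design can be computed in advance. Here the dynamics are unknown, and the realized data must be good in all directions at once.

## 3 Problem Setup

### 3.1 Preliminaries and Definitions

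The environment is an episodic MDP with horizon $H$, a fixed initial state, transition kernel $P$, and arbitrary state and action spaces. Write $x=(h,s,a)$. Policies may be randomized and may depend on past states and actions. For a bounded function $r$ of $x$, let

$$J_\pi(r)=\mathbb E_\pi\sum_{h=1}^H r(x_h),\qquad \Delta_r(\pi)=\sup_{\pi'}J_{\pi'}(r)-J_\pi(r).$$

We assume measurability, and that the maxima and minima in our algorithms are attained. A net of a function class is a subset that approximates it in supremum norm. The letters $c,C$ denote positive absolute constants, and $\delta\in(0,1/5)$.

A reward with mean $\mu$ is drawn from a density $p_\mu$, independently of the next state. Let $r_0$ be the mean reward that the learners actually receive. We require constants $\sigma,B>0$ such that

$$p_{\mu+u}(y)\,p_{\mu-u}(y)\ge e^{-u^2/\sigma^2}p_\mu(y)^2\tag{1}$$

for all $y$, all $|u|\le B$ and all $\mu$ in the range of $r_0$. We use two examples.

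- **Coin flips.** Rewards are $\pm1$ with $p_\mu(y)=(1+\mu y)/2$, and $r_0=0$. Then (1) holds with $\sigma=B=1/2$, because $1-u^2\ge e^{-4u^2}$ for $|u|\le1/2$.
- **Gaussian noise** of variance $\sigma^2$. Then (1) is an equality for every $r_0$ and $B$.

### 3.2 Attack Problem

**Learners.** There are $L\ge1$ independent learners, possibly running different algorithms. Each plays $T$ episodes and outputs a policy. Fix $\alpha\in(0,1]$ and $\beta\in(0,1/2)$. A learner is *competent at $r$* if, when run with mean reward $r$, its output satisfies $\Delta_r\le\alpha$ with probability at least $1-\beta$.

**Assumption 3.1** (for a class $\mathcal G$ of bounded functions). Every learner is competent at $r_0+tg$ for all $g\in\mathcal G$ and all real $t$ with $\|tg\|_\infty\le B$.

**Remark 3.1.** Competence is required only under the true dynamics. A learner that chooses a policy before each episode and has regret at most $\alpha T$ with probability $1-\beta$ is competent: take its output to be the uniform mixture of those policies. By Markov's inequality, expected regret at most $\alpha T/4$ gives $\beta=1/4$.

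The number and reliability of the learners combine into the *total confidence*

$$\Lambda=\frac L2\log\frac1{4\beta(1-\beta)}.$$

For $\beta\le1/4$, this is of order $L\log(1/\beta)$.

**Attacker.** The attacker can overwrite rewards. It records all $n=LTH$ steps $x_1,\dots,x_n$ and their successor states $s_1',\dots,s_n'$. It sees neither the learners' code nor their outputs. Its goal is to compute from these data a near-optimal policy for every task.

## 4 Overview of FLIP and Main Results

### 4.1 Learning Implies Coverage

We compare the size of a function on the data with its effect on comparisons between policies:

$$\|g\|_{\rm data}^2=\sum_{i=1}^n g(x_i)^2,\qquad \|g\|_{\rm pol}=\sup_{\pi,\pi'}\frac{J_\pi(g)-J_{\pi'}(g)}{2\alpha+\Delta_{r_0}(\pi)+\Delta_{r_0}(\pi')}.$$

Both are seminorms. When $r_0=0$, the denominator is $2\alpha$.

**Theorem 4.1.** *Let Assumption 3.1 hold for a class $\mathcal G$ of functions bounded by $U$. Suppose $\mathcal G$ has a net of size $N_{\mathcal G}$ at resolution $U/(\sqrt n+HB/\alpha)$. With probability at least $1-N_{\mathcal G}e^{-\Lambda/2}$, every $g\in\mathcal G$ satisfies*

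$$\|g\|_{\rm pol}\le\frac{\|g\|_{\rm data}+U}{\sigma\sqrt\Lambda}+\frac{2U}{B}.$$

The theorem makes no structural assumption on the MDP. Since it is uniform, it applies to estimation errors, which depend on the data.

### 4.2 Black-box Exploration

Let $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ be a class of action-value functions bounded by $V$. Write $v_f(h,s)=\max_a f_h(s,a)$, with $v_f(H+1,\cdot)=0$. Let $Pv(x)$ be the expected value of $v$ at the successor of $x$.

Call $r$ a *task* if $r+Pv_f\in\mathcal F$ for every $f\in\mathcal F$. This is the usual Bellman closure condition.

> **Algorithm 1: FLIP**
>
> **Exploration Phase.** Replace every reward by an independent uniform sign and record the trajectories.
>
> **Planning Phase (FQI).** Given labels $y_i=r(x_i)+\xi_i$ for a task $r$, compute for $h=H,\dots,1$
> $$\hat f_h\in\arg\min_{f_h\in\mathcal F_h}\sum_{i\text{ at step }h}\big(f_h(x_i)-y_i-v_{\hat f}(h+1,s_i')\big)^2.$$
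> Return the greedy policy $\hat\pi_r$ of $\hat f$.

The label noise $\xi_i$ is mean-zero and $V$-sub-Gaussian, given $x_i$ and the past. Known rewards correspond to $\xi=0$.

Let $N$ be the size of a net of $\mathcal F$ at resolution $V/(n+HB/\alpha)$, and put

$$D=\log\frac{2nN^2}\delta,\qquad \kappa=\frac{16V}{\sigma}\sqrt{\frac D\Lambda}+\frac{4V}B.$$

**Theorem 4.2.** *Let Assumption 3.1 hold for $\mathcal G=\mathcal F-\mathcal F$, and let $\Lambda\ge4D$. Each of the following holds with probability at least $1-3\delta$.*

*(a) **Under coin flips,** simultaneously for all tasks $r$,*

$$\Delta_r(\hat\pi_r)\le48V\alpha.$$

*(b) **Without an attack,** suppose the learners run on a task $r_0$ with Gaussian noise, $\sigma\le V$ and $\kappa\le1/2$. Then FQI on the rewards they observed satisfies*

$$\Delta_{r_0}(\hat\pi_{r_0})\le4\kappa\alpha.$$

In part (a), a single learner suffices as soon as $\beta\le e^{-8D}/4$. The reward-free sample complexity is then exactly the learner's own $T$.

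For a linear MDP, or under linear Bellman completeness, take $\mathcal F_h$ to be the linear functions bounded by $H-h+1$. Every linear reward bounded by 1 is then a task, $V=H$, and $D=O(dH\log(2n/\alpha)+\log(1/\delta))$. Part (a) asks only for competence at linear rewards bounded by $1/2$.

Part (b) concerns the difficulty of learning passively from another agent's data (Ostrovski et al., 2021). Here passive learning needs neither pessimism nor a coverage assumption. The condition on $\kappa$ holds if $B\ge16V$ and $\Lambda\ge4096DV^2/\sigma^2$. The learners must therefore tolerate reward changes on the scale of the value range.

In tabular MDPs a finer argument removes the factor $A$ that $D$ would contain, and it also covers smaller $\Lambda$. Let $\hat J$ denote values under the empirical kernel $\hat P$, which is arbitrary at unvisited triples.

**Theorem 4.3.** *Consider $S$ states and $A\ge2$ actions, with learners competent at every reward bounded by $1/2$. Let $\iota=\log(SAHn/(\alpha\delta))$ and $\Lambda\ge4\iota$. Under coin flips, with probability at least $1-3\delta$, all Markov policies $\pi$ and all $\|r\|_\infty\le1$ satisfy*

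$$|\hat J_\pi(r)-J_\pi(r)|\le\epsilon:=520\,H\alpha\Big(1+\frac{SH\iota}{\Lambda}\Big).$$

Planning in the empirical model is therefore $2\epsilon$-optimal for every reward. The table shows the consequences, with horizon and logarithmic factors suppressed.

| Setting | Learner's episodes $T$ | Sufficient $\Lambda$ | Reward-free episodes |
|---|---|---|---|
| Tabular | $SA\log(1/\beta)/\alpha^2$ | $S$ | $S^2A/\epsilon^2$ |
| Linear | $d(d+\log(1/\beta))/\alpha^2$ | $d$ | $d^2/\epsilon^2$, with $L=1$ |
| General, complexity $\Gamma$ | $\Gamma(D+\log(1/\beta))/\alpha^2$ | $D$ | $\Gamma D/\epsilon^2$, with $L=1$ |

The first two rows match the lower bounds of Jin et al. (2020) and Wagenmaker et al. (2022). They differ because failure probability $e^{-S}$ costs a tabular learner a factor $S$, whereas $e^{-d}$ costs a linear learner only a constant.

### 4.3 Lower Bounds

In both results, $L$ copies of one learner receive coin flips. A *planner* is any map from the resulting data to a policy. It may know the learner, the task and the family of MDPs.

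**Theorem 4.4.** *Let $S,H\ge4$, $A\ge2$, $L\ge1$ and $\beta\le1/4$. There are a family of tabular MDPs, one reward $r^\star$ with values in $[0,1]$, and a learner with the following properties. The learner has $T=\mathrm{poly}(S,A,H,1/\alpha,\log(L/\beta))$ and is competent, throughout the family, at every reward bounded by 1. Every planner has, on some member of the family,*

$$\mathbb E\,\Delta_{r^\star}(\hat\pi)\ge\frac{cH\min\{1,\ \alpha(1+SH/\Lambda)\}}{\sqrt{\log(2+\Lambda/\alpha)}}.$$

**Theorem 4.5.** *Let $d\ge3$, $L\le d/2$ and $T\ge(Cd/\alpha)^{12}$. There are a family of linear MDPs of dimension $d+1$ and horizon 2, one linear task, and a learner with the following properties. The learner is competent, throughout the family, at every linear reward bounded by 1, with $\Lambda\ge cd\log T$. Every planner has expected suboptimality at least $1/4$ on some member of the family.*

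Theorem 4.4 matches Theorem 4.3 up to logarithms. In the setting of Theorem 4.5, Theorem 4.2 gives accuracy $O(\alpha)$ once $\Lambda\ge Cd\log T$, for constant $\delta$. A constant factor in $\Lambda$ thus separates success from constant error, however small $\alpha$ is.

## 5 Technical Details of FLIP

This section states the building blocks. Full proofs are in the Appendix.

### 5.1 Exploration Phase

**Lemma 5.1.** *Under Assumption 3.1, each fixed $g\in\mathcal G$ satisfies, with probability at least $1-e^{-\Lambda/2}$,*

$$\|g\|_{\rm pol}\le\max\Big\{\frac{\|g\|_{\rm data}}{\sigma\sqrt\Lambda},\ \frac{\|g\|_\infty}B\Big\}.$$

When $t>1/\|g\|_{\rm pol}$, no policy is $\alpha$-optimal for both $r_0+tg$ and $r_0-tg$, so a competent learner must distinguish them. By (1), the geometric mean of their likelihoods is at least the actual likelihood times $\exp(-t^2\|g\|^2_{\rm data}/2\sigma^2)$. This bounds the Laplace transform of $\|g\|_{\rm data}^2$.

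The same actual run is the midpoint for every $g$. A union bound over directions therefore needs no further episodes.

**Remark 5.1.** Let $g$ indicate one triple $(h,s,a)$, with $A\ge2$, and let $p>4\alpha$ be the largest probability of reaching $s$ at step $h$. Under coin flips, the lemma gives at least $\Lambda p^2/(16\alpha^2)$ visits. The corresponding lemma of Rakhsha et al. (2021) has the smallest visitation probability over policies in place of the largest.

### 5.2 Planning and Attack Phase

Least squares makes errors small on the data, however the data were collected. For a state function $v$ that vanishes at step $H+1$, write $\zeta_i(v)=\xi_i+v(s_i')-Pv(x_i)$, suppressing the step index. The following bound is standard in form.

**Lemma 5.2.** *Let $\mathcal Z$ be a set of pairs $(g,v)$ with $\|g\|_\infty\le2V$ and $\|v\|_\infty\le V$. Suppose it has a net of size at most $e^D$ at resolutions $(2V/n,V/n)$, where $D\ge\log(2n/\delta)$. With probability at least $1-2\delta$, every $(g,v)\in\mathcal Z$ satisfies*

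$$\|g\|_{\rm data}^2\le2\sum_i g(x_i)\zeta_i(v)\quad\Longrightarrow\quad\|g\|_{\rm data}\le14V\sqrt D.$$

The error on the data is of order $V\sqrt D$, and Theorem 4.1 divides it by $\sqrt\Lambda$. This is why $\Lambda\approx D$ is the threshold.

The attacker can now plan against later learners. In the tabular setting, suppose the true rewards lie in $[-1,1]$, have mean $R$, and are visible to the attacker. Let $\mathcal B$ be any finite set of allowed perturbations $b$ with $\|b\|_\infty\le1$. For a target policy $\pi_\dagger$ and a weight $\lambda\ge0$, define

$$c_b=|b|+\lambda\mathbf 1[a\ne\pi_\dagger(h,s)],\qquad W_b(\tau)=\max\{J_\pi(c_b):\Delta_{R-b}(\pi)\le\tau\}.$$

Thus $W_b(\tau)$ is the worst-case cost per episode of subtracting $b$ from the rewards of a learner with average regret $\tau$. Define $\hat W_b$ in the same way from $\hat P$ and the empirical mean rewards $\hat R$, with $\hat R=0$ at unvisited triples.

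**Corollary 5.3.** *Under the conditions of Theorem 4.3, let $\hat b$ minimize $\hat W_b(\tau+6\epsilon)$. With probability at least $1-5\delta$,*

$$W_{\hat b}(\tau)\le\min_{b\in\mathcal B}W_b(\tau+12\epsilon)+2(1+\lambda)\epsilon.$$

### 5.3 Conditions for Stopping Exploration

Theorems 4.4 and 4.5 show that the attacker cannot stop much earlier. A less reliable learner can test a few random directions, conclude that the reward is flat, and stop exploring. It passes the test posed by any fixed direction, yet leaves most of the environment unseen.

Adaptive rewards do not remove the factor $S$ either.

**Proposition 5.4.** *Let $A\ge2$, $S\ge C\log_2A$, $H\ge C\log_2S$ and $\epsilon\le\min\{1/4,H/48\}$. There is a learner, competent in all tabular MDPs, such that every attacker achieving reward-free accuracy $\epsilon$ with probability $1/2$ needs*

$$L\log(SAHT/\beta)\ge\frac{cS\alpha^2}{H^3\epsilon^2}.$$

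For $\epsilon=O(H\alpha)$, coin flips are therefore optimal among all reward manipulations, up to horizon and logarithmic factors.

**Remark 5.2 (closure cannot be dropped).** Let $d\ge4$, and take $e^{cd}$ vectors $v\in\{\pm d^{-1/2}\}^d$ with pairwise inner products at most $1/2$. In a two-step MDP, give each $v$ two actions. One leads to state $v$ and the other to state $0$, in an unknown order. Add one action leading to each basis vector. The final reward has mean $\langle\theta,s\rangle$, with $\|\theta\|_2\le1$.

A learner can estimate $\theta$ on the basis, choose the best state, and test one of its actions. This takes $O(d^2\log(2d/\beta)/\alpha^2)$ episodes.

An explorer with fewer episodes than vectors leaves some $v$ untested. For $\theta=v$, the optimal value is 1, while any policy has value at most $1/2$ on average over the two orders. Under uniformly random orders, the explorer misses accuracy $1/4$ with probability at least $1/2$.

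## 6 Conclusions and Discussion

A learner that is reliable for each reward separately collects, on pure noise, data that serve all rewards together. Under Bellman closure, the extra cost of reward-free exploration is at most the cost of reaching failure probability $e^{-O(D)}$, apart from horizon factors. For security, this means that a more reliable learner is also a more useful instrument for an attacker.

Two questions remain. The factor $H$ in accuracy is unavoidable for coin flips by Theorem 4.4, and we do not know how much of it adaptive rewards can recover. Also, planning takes $H$ constrained regressions, whose computational cost depends on $\mathcal F$.

# Appendix

**Table of Contents**

- Appendix A proves Lemma 5.1 and Theorem 4.1.
- Appendix B proves Lemma 5.2 and Theorem 4.2.
- Appendix C proves Theorem 4.3 and Corollary 5.3.
- Appendix D proves the lower bounds.

## A Proofs for the Exploration Phase

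**Proof of Lemma 5.1.** We may assume $\|g\|_{\rm pol}>\|g\|_\infty/B$. Fix $t$ with $1/\|g\|_{\rm pol}<t\le B/\|g\|_\infty$. There are policies $\pi,\pi'$ such that

$$t\big(J_\pi(g)-J_{\pi'}(g)\big)>2\alpha+\Delta_{r_0}(\pi)+\Delta_{r_0}(\pi').$$

Put $r_\pm=r_0\pm tg$. Every policy $\rho$ satisfies

$$\begin{aligned}\Delta_{r_+}(\rho)+\Delta_{r_-}(\rho)&\ge J_\pi(r_+)+J_{\pi'}(r_-)-2J_\rho(r_0)\\&\ge t\big(J_\pi(g)-J_{\pi'}(g)\big)-\Delta_{r_0}(\pi)-\Delta_{r_0}(\pi')>2\alpha.\end{aligned}$$

Fix one learner. Let $\mathbb P_+,\mathbb P_-,\mathbb P_0$ be the laws of its transcript, including its random seed, under $r_+,r_-,r_0$. Let $E$ be the event that its output is $\alpha$-optimal for $r_+$. Competence and the last display give $a:=\mathbb P_+(E^c)\le\beta$ and $b:=\mathbb P_-(E)\le\beta$. By Cauchy–Schwarz on $E$ and on $E^c$,

$$\int\sqrt{d\mathbb P_+\,d\mathbb P_-}\le\sqrt{(1-a)b}+\sqrt{a(1-b)}\le2\sqrt{\beta(1-\beta)}=e^{-\Lambda/L}.$$

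The second inequality holds because the middle expression is $\sin(\arcsin\sqrt a+\arcsin\sqrt b)$ and $\beta<1/2$.

The three laws share the factors coming from the seed, the actions and the transitions. They therefore have densities $\prod_i p_{r(x_i)}(y_i)$, for $r=r_+,r_-,r_0$, with respect to a common measure. Applying (1) to each factor gives

$$\mathbb E_0\exp\Big(-\frac{t^2}{2\sigma^2}\sum_i g(x_i)^2\Big)\le\int\sqrt{d\mathbb P_+\,d\mathbb P_-}\le e^{-\Lambda/L},$$

where $i$ runs over this learner's steps. By independence of the learners,

$$\mathbb E\exp\big(-t^2\|g\|_{\rm data}^2/2\sigma^2\big)\le e^{-\Lambda}.$$

Markov's inequality gives $\Pr(\|g\|^2_{\rm data}\le\sigma^2\Lambda/t^2)\le e^{-\Lambda/2}$. Letting $t$ decrease to $1/\|g\|_{\rm pol}$ proves the lemma. ∎

**Proof of Theorem 4.1.** Apply Lemma 5.1 to every point of the net, whose resolution we call $\eta$. Given $g$, let $g'$ be a net point within $\eta$. Then

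$$\|g-g'\|_{\rm pol}\le H\eta/\alpha\le U/B,\qquad \|g'\|_{\rm data}\le\|g\|_{\rm data}+\eta\sqrt n\le\|g\|_{\rm data}+U.$$

Since $\|g'\|_\infty\le U$, the triangle inequality finishes the proof. ∎

## B Proofs for the Planning Phase

**Proof of Lemma 5.2.** Write $\|\cdot\|$ for the data norm, and note that $D\ge1$. By Hoeffding's lemma, $v(s_i')-Pv(x_i)$ is conditionally $V$-sub-Gaussian. Hence $\zeta_i(v)$ is conditionally $2V$-sub-Gaussian. For a fixed pair $(g',v')$ and any $\theta$, iterated conditioning gives

$$\mathbb E\exp\Big(\theta\sum_i g'(x_i)\zeta_i(v')-2\theta^2V^2\|g'\|^2\Big)\le1.$$

Take $\theta=1/(16V^2)$. With probability at least $1-e^De^{-2D}\ge1-\delta$, every net pair satisfies

$$\sum_i g'(x_i)\zeta_i(v')\le\|g'\|^2/8+32V^2D.$$

With probability at least $1-2ne^{-D}\ge1-\delta$, we also have $\max_i|\xi_i|\le V\sqrt{2D}$.

On these events, replace any $(g,v)\in\mathcal Z$ by its net pair. This changes $\sum_i g(x_i)\zeta_i(v)$ by at most

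$$2V(V\sqrt{2D}+2V)+4V^2\le11V^2D.$$

Moreover $\|g'\|^2\le2\|g\|^2+8V^2$. The premise of the lemma therefore implies $\|g\|^2\le\|g\|^2/2+88V^2D$, so $\|g\|\le14V\sqrt D$. ∎

**Proof of Theorem 4.2.** Apply Theorem 4.1 to $\mathcal F-\mathcal F$ with $U=2V$. Differences of net points form a suitable net of size at most $N^2$, and $N^2e^{-\Lambda/2}\le\delta$. Apply Lemma 5.2 to $\{(f-f',v_f):f,f'\in\mathcal F\}$. Both conclusions hold with probability at least $1-3\delta$, on an event that does not involve the task.

Fix a task $r$. Put $f'=r+Pv_{\hat f}\in\mathcal F$ and $g=\hat f-f'$. The regression target at step $i$ is $f'(x_i)+\zeta_i(v_{\hat f})$. Comparing the loss of $\hat f_h$ with that of $f_h'$ and summing over $h$ gives

$$\|g\|_{\rm data}^2\le2\sum_i g(x_i)\zeta_i(v_{\hat f}).$$

Hence $\|g\|_{\rm data}\le14V\sqrt D$, and Theorem 4.1 gives $\|g\|_{\rm pol}\le\kappa$.

Since $\hat f=(r+g)+Pv_{\hat f}$, the policy $\hat\pi_r$ is optimal for the reward $r+g$. As in Xie and Jiang (2020), every policy $\pi$ therefore satisfies

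$$J_\pi(r)-J_{\hat\pi_r}(r)\le J_{\hat\pi_r}(g)-J_\pi(g)\le\kappa\big(2\alpha+\Delta_{r_0}(\pi)+\Delta_{r_0}(\hat\pi_r)\big).$$

For (a), the gaps under $r_0=0$ vanish. Also $\sigma=B=1/2$ and $\Lambda\ge4D$ give $\kappa\le24V$.

For (b), take $r=r_0$ and let $\Delta_{r_0}(\pi)\to0$. The gap $\Delta$ of $\hat\pi_{r_0}$ satisfies $\Delta\le\kappa(2\alpha+\Delta)$, so $\Delta\le4\kappa\alpha$. ∎

## C Proofs for Tabular MDPs

**Proof of Theorem 4.3.** Put

$$k=\min\{SH,\lfloor\Lambda/(4\iota)\rfloor\},\qquad y=SH\iota/\Lambda,\qquad m=\lceil SH/k\rceil\le1+8y.$$

*Coverage.* Let $\mathcal G$ consist of the functions bounded by $2H$ with at most $k$ nonzero entries. At the resolution of Theorem 4.1, it has a net of size at most $(SAH\cdot3n/\alpha)^k\le e^{k\iota}$. With probability at least $1-e^{k\iota-\Lambda/2}\ge1-\delta$, using $\Lambda\ge4$,

$$\|g\|_{\rm pol}\le2\|g\|_{\rm data}/\sqrt\Lambda+10H\qquad\text{for all }g\in\mathcal G.$$

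Now let $g$ be bounded by $2H$ and supported on the graph $\{(h,s,\pi(h,s))\}$ of a deterministic Markov policy $\pi$. Suppose $\|g\|_{\rm data}\le20H\sqrt{SH\iota}$. Split the graph into $m$ blocks of size at most $k$. The triangle inequality and Cauchy–Schwarz give

$$\|g\|_{\rm pol}\le40H\sqrt{my}+10Hm\le30Hm+20Hy\le260H(1+y).$$

A policy that differs from $\pi$ everywhere has value zero for $g$. Consequently

$$|J_\pi(g)|\le2\alpha\|g\|_{\rm pol}\le\epsilon.\tag2$$

*Estimation.* Apply Lemma 5.2 with $V=H$ and $\xi=0$ to all pairs $(g,v)$ in which $g$ is supported on the graph of some deterministic policy. There is a net of size at most $(An^2)^{SH}$, so we may take $D=2SH\iota$. The resulting bound is $14H\sqrt D\le20H\sqrt{SH\iota}$.

Fix a deterministic $\pi$ and a reward $r$, and let $\hat v$ be their value function under $\hat P$. Let $g=(\hat P-P)\hat v$ on the graph of $\pi$, and $g=0$ elsewhere. Telescoping gives

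$$\hat J_\pi(r)-J_\pi(r)=J_\pi(g).$$

At each visited triple of the graph, $g$ is the average of the corresponding $\zeta_i(\hat v)$. Thus $\|g\|^2_{\rm data}=\sum_i g(x_i)\zeta_i(\hat v)$, and Lemma 5.2 and (2) apply.

A randomized Markov policy is a mixture of deterministic ones, with the same weights in both models. The bound extends by averaging. ∎

**Proof of Corollary 5.3.** Apply Lemma 5.2 once more, with $v=0$, with $\xi_i$ the noise in the true rewards, and with $g=\hat R-R$ restricted to a graph. This costs probability $2\delta$. By (2), $|J_\pi(\hat R-R)|\le\epsilon$ for all Markov policies.

Hence $\hat J_\pi(\hat R-b)$ and $J_\pi(R-b)$ differ by at most $3\epsilon$, and the corresponding gaps differ by at most $6\epsilon$. The two values of $c_b$ differ by at most $(1+\lambda)\epsilon$. In each model, Markov policies realize every occupancy measure. So for every $b\in\mathcal B$,

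$$\begin{aligned}W_{\hat b}(\tau)&\le\hat W_{\hat b}(\tau+6\epsilon)+(1+\lambda)\epsilon\\&\le\hat W_b(\tau+6\epsilon)+(1+\lambda)\epsilon\le W_b(\tau+12\epsilon)+2(1+\lambda)\epsilon.\qquad∎\end{aligned}$$

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 4.4

**Environments.** The states are *wait*, *up*, *down* and $S-3$ others. Let $K=\lfloor H/2\rfloor$. A *context* is one of the other states at a step $2\le h\le K$. There are $M=(S-3)(K-1)\ge SH/20$ contexts.

An episode starts in *wait*. Regardless of the actions, it reaches each context with probability $q/M$, and it never leaves *wait* with probability $1-q$.

At context $u$, action 2 is called a *probe*. It leads to *up* with probability $(1+\gamma z_u)/2$. Every other action leads to *up* with probability $1/2$. The alternative is *down*, and both states are absorbing. The family is indexed by $z\in\{\pm1\}^M$, which we draw uniformly.

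The reward $r^\star$ pays 1 in *up* at each step after $K$. It is optimal to probe exactly when $z_u=1$. If a policy makes this decision incorrectly with average probability $e$ over the contexts, then

$$\Delta_{r^\star}\ge q\gamma He/4.\tag3$$

**The learner.** The learner runs tests that may raise an alarm. After an alarm, it runs a standard PAC algorithm with accuracy $\alpha$ and failure probability $\beta/3$. Without an alarm, it plays action 1 for the remaining episodes and outputs that default policy.

The first test never probes. It estimates the mean reward at every reachable non-probe triple to within $\alpha/(32H)$, with failure probability at most $\min\{\beta/3,1/(100L)\}$. Each such triple can be reached with probability at least $q/(2M)$, so polynomially many episodes suffice. The test raises an alarm if some estimate exceeds $\alpha/(32H)$ in absolute value.

If the estimates are accurate and there is no alarm, then $|r|\le\alpha/(16H)$ on those triples. Writing $\rho_u=\max\{r(u,2),0\}$, the default policy then has gap at most

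$$\alpha/8+\frac qM\sum_u\rho_u.\tag4$$

**First choice: $q=\alpha/2$ and $\gamma=1$.** By (4), the first test alone makes the learner competent. Under coin flips, with probability at least $0.99$, the data coincide with those of a run with alarms disabled. The data of that run are independent of $z$. Thus $\mathbb Ee\ge0.49$, and (3) gives expected gap at least $cH\alpha$.

**Second choice: $q=1$.** We add a multiscale test in the style of Levin (1987). Put

$$m=\lceil(8/\alpha)\log(3/\beta)\rceil,\qquad \ell=\lceil8\log(100Lm)\rceil.$$

The test has $m$ independent trials. Each draws a uniform context $u$ and a level $j\ge1$ with probability $2^{-j}$. If $2^{-j}<\alpha/8$, the trial does nothing. Otherwise it probes $u$ exactly $\ell4^j$ times, probes nowhere else, and raises an alarm if the average reward of these probes is at least $2^{-j-1}$.

The test has a polynomial episode budget, exceeded with probability at most $1/(100L)$. Exceeding it counts as an alarm.

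*Competence.* By Hoeffding's inequality, a deviation of $2^{-j-1}$ in a given direction has probability at most $e^{-\ell/8}\le1/(100Lm)$.

Suppose the default policy is not $\alpha$-optimal, and that the first test is accurate and raises no alarm. By (4), the average of $\rho_u$ exceeds $7\alpha/8$. For each $\rho_u\ge\alpha/4$, some level has $\rho_u/2\le2^{-j}\le\rho_u$. A trial at that context and level raises an alarm with probability at least $1/2$.

Each trial therefore raises an alarm with probability at least $(7\alpha/8-\alpha/4)/4\ge\alpha/8$. All trials miss with probability at most $\beta/3$. Adding the three failure probabilities shows that the learner is competent.

*What the data reveal.* Under coin flips, some learner raises an alarm with probability at most $3/100$. Consider the run with alarms and budgets disabled. The total number $N_u$ of probes at $u$ is determined by the draws of contexts and levels, independently of $z$.

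Put $\nu=Lm/M$. The expected number of trials at $u$ with $2^j>8\nu$ is at most $1/4$. The other trials contribute at most

$$\nu\ell\sum_{2^j\le8\nu}2^j\le16\nu^2\ell$$

probes in expectation. By Markov's inequality, $N_u\le64\nu^2\ell$ with probability at least $1/2$.

Choose $\gamma^2=\min\{1,1/(128\nu^2\ell)\}$. Given the draws and the other coordinates of $z$, the data depend on $z_u$ only through $N_u$ independent transitions. Each has Hellinger affinity $\sqrt{1-\gamma^2}$ between the two values of $z_u$. By Le Cam's inequality, any guess of $z_u$ errs with probability at least $\frac14(1-\gamma^2)^{N_u}$. This is at least $1/8$ when $N_u\le64\nu^2\ell$.

In the actual run, therefore, $\mathbb Ee\ge1/16-3/100>1/32$. Since $\beta\le1/4$, we have $Lm\le C\Lambda/\alpha$. Hence $\nu\le C\Lambda/(\alpha SH)$ and $\ell\le C\log(2+\Lambda/\alpha)$. By (3), the expected gap is at least

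$$\frac{cH\min\{1,\alpha SH/\Lambda\}}{\sqrt{\log(2+\Lambda/\alpha)}}.$$

Taking the better of the two choices proves the theorem. ∎

### D.2 Proof of Theorem 4.5

**Environments.** The first action $a$ lies in the unit ball of $\mathbb R^d$. The next state $s\in\{\pm1\}$ has mean $\langle w,a\rangle$, where $w$ is a unit vector. There is one action at the second step.

The features are $(1,a)$ and $(1,s,0,\dots,0)$, so this is a linear MDP. The task pays $s$ at the second step. Under any linear reward, the return has mean $b+\langle u,a\rangle$ for some $b$ and $u$.

**The learner.** Let $k=\lfloor d/(2L)\rfloor$ and $\rho=T^{-1/3}$. Draw independent uniform unit vectors $e_1,\dots,e_k$. Estimate each $\langle u,e_j\rangle$ by playing each of $\pm e_j$ for $\lfloor T/(4k)\rfloor$ episodes.

If every estimate is at most $\rho$ in absolute value, play and output $a=0$. Otherwise, estimate all $d$ coordinates of $u$ in the same way, with $\lfloor T/(4d)\rfloor$ episodes per sign, and output the empirically best action.

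**Competence.** By Hoeffding's inequality and the assumption on $T$, all estimates are $\rho$-accurate except with probability at most

$$4d\exp(-cT^{1/3}/d)\le T^{-d}.$$

With accurate estimates, the second branch has gap at most $2\rho\sqrt d\le\alpha$. The first branch fails only if $\|u\|_2>\alpha$ and $|\langle u,e_j\rangle|\le2\rho$ for every $j$.

A coordinate of a uniform unit vector lies in $[-t,t]$ with probability at most $t\sqrt d$. The last event therefore has probability at most

$$(2\rho\sqrt d/\alpha)^k\le T^{-k/4}/2.$$

So the learner is competent with $\beta=T^{-k/4}$. Since $Lk\ge d/4$, we obtain $\Lambda\ge cd\log T$.

**What the data reveal.** Under coin flips $u=0$, so with probability at least $0.99$ all learners take the first branch. Consider the run in which they are forced to take it, and draw $w$ uniformly.

Every action lies in the span $E$ of the $Lk\le d/2$ sampled directions, and $E$ is independent of $w$. The data depend on $w$ only through its projection $\Pi_Ew$. The orthogonal component remains conditionally symmetric. Any planner therefore has expected value at most

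$$\mathbb E\|\Pi_Ew\|_2\le1/\sqrt2.$$

In the actual run, its expected value is at most $1/\sqrt2+0.02<3/4$. The optimal value is 1. ∎

### D.3 Proof of Proposition 5.4

We use two published results.

- Zhang, Ma and Singla (2020, Theorem 1, with one task) give an algorithm for tabular MDPs with bounded stochastic rewards. It returns an $\alpha$-optimal policy with probability $1-\beta$ after $T=O(H^5SA\log(SAHT/\beta)/\alpha^2)$ episodes.
- Jin et al. (2020, Theorem 4.1) show, for the stated parameter range, that reward-free exploration with accuracy $\epsilon$ and success probability $1/2$ needs $\Omega(S^2AH^2/\epsilon^2)$ episodes.

Take the first algorithm as the learner, and let the true reward be zero. Any attacker, together with the $L$ learners, is a reward-free exploration algorithm using $LT$ episodes. Hence $LT\ge cS^2AH^2/\epsilon^2$. Substituting the bound on $T$ gives the claim. ∎
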